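# Monotone Orders and Myopic Inventory Policies under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmed, Çakmak and Shapiro proved that a myopic basestock policy is optimal for the stationary inventory problem with a nested coherent risk measure. In the risk neutral case this result extends to stochastically increasing demands, because larger demand leads to a larger newsvendor order. We study how far these two facts survive risk aversion. We consider bounded demands and distribution invariant coherent risk measures that are continuous on events of small probability. Fix a single set of nondegenerate linear costs in which the holding cost exceeds the discounted salvage value. We prove that the newsvendor order is monotone in demand if and only if the risk measure is spectral. For the remaining costs, the order is monotone if and only if a fixed quantile of demand is always optimal. We then consider two or more periods with constant costs, no initial stock, and independent, stochastically increasing demands. Under the above condition on the holding cost, myopic policies are always optimal if and only if the risk measure is spectral. With or without that condition, they cost at most $2-1/\Gamma$ times the optimum, where $\Gamma$ is the discounted number of periods. Examples with mean-semideviation measures of large order and large backorder penalties show that this constant is best possible.

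**Key words:** inventory models, newsvendor problem, coherent risk measures, spectral risk measures, stochastic dominance, myopic policies

## 1 Introduction

A risk neutral newsvendor orders more when demand becomes stochastically larger. Consequently, if costs are constant and demands increase stochastically over time, it is optimal to solve the newsvendor problem of each period separately [11, 17]. Without an ordering of the demands, this *myopic* policy can be arbitrarily bad [13]. Ahmed, Çakmak and Shapiro [2] replaced the expectation by a coherent risk measure and showed that much of the classical structure persists. In particular, the myopic policy remains optimal for identically distributed demands [2, Theorem 4]. We ask whether their result extends to increasing demands.

We work with bounded random variables on a standard atomless probability space $(\Omega,\mathcal F,P)$, and write $\|\cdot\|$ for the norm of $L_\infty$. A functional $\rho:L_\infty\to\mathbb R$ is *coherent* [4] if it is convex, monotone, translation equivariant and positively homogeneous. These are axioms A1–A4 of [2]. Unless stated otherwise, we also assume the following.

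A5. *Distribution invariance*: $\rho[Z]$ depends only on the distribution of $Z$.

A6. *Continuity*: $\rho[1_E]\to0$ as $P(E)\to0$.

Axiom A6 holds for every real valued coherent risk measure on $L_p$, $1\le p<\infty$, because such measures are norm continuous [15]. A risk measure is *spectral* [1, 12] if, for some probability measure $\mu$ on $[0,1)$,

$$\rho[Z]=\int CVaR_\alpha[Z]\,\mu(d\alpha),\qquad CVaR_\alpha[Z]:=\min_{t\in\mathbb R}\big\{t+(1-\alpha)^{-1}\mathbb E[Z-t]_+\big\}. \tag{1.1}$$

The other main examples in [2] are the mean-semideviation measures

$$\rho_{\lambda,p}[Z]:=\mathbb E[Z]+\lambda\big(\mathbb E[Z-\mathbb EZ]_+^p\big)^{1/p},\qquad \lambda\in(0,1],\quad 1\le p<\infty. \tag{1.2}$$

For $p=1$ these are the mean-absolute deviation measures.

Comparative statics of the risk averse newsvendor have been studied for expected utility [8], for $CVaR$ [9], for spectral measures [3], and, with respect to the degree of risk aversion, for more general coherent measures [2, 6]. The positive statements below for spectral measures follow readily from the order formula of Gotoh and Takano [9] and the argument of Veinott [17]. Our contribution lies in the converse statements and in the bound for non-spectral measures.

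The closest result on the converse side is due to Chateauneuf and Cornet [5]: a submodular coherent risk measure is a Choquet integral. Wang and Yu [18] develop its consequences under distribution invariance. Submodularity is the usual source of monotone optimal solutions [16], and one can recover it from monotonicity when *all* critical ratios are available. A single critical ratio gives information on only one level set of the marginal cost, so a different argument is needed. The general question of which preferences are forced by a comparative statics requirement is also studied in [10].

Our results are as follows. Suppose that the holding cost exceeds the discounted salvage value. Then monotonicity of the order for one fixed set of costs already forces $\rho$ to be spectral (Theorem 1). Theorem 2 treats the remaining costs. Under the same cost condition as in Theorem 1, every non-spectral $\rho$ admits stochastically increasing demands for which no myopic policy is optimal (Theorem 3). Finally, for constant costs, zero initial stock and stochastically increasing demands, we find the exact worst-case cost ratio of myopic policies over all risk measures and backorder penalties. It is $2-1/\Gamma$, where $\Gamma$ is the discounted number of periods (Theorem 4).

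## 2 The single period newsvendor problem

### 2.1 The models

We use the model of [2]. The unit purchase cost is $c_0$, the backorder penalty is $b$, the holding cost is $h$ and the salvage value is $c_1$. All are nonnegative, $b+h>0$, and $\gamma\in(0,1]$ is a discount factor. An order $x$ facing demand $D$ has risk

$$\rho\big[c_0x-\gamma c_1(x-D)+b[D-x]_++h[x-D]_+\big]=(b+h)f_D(x),$$

where

$$f_D(x):=\rho\big[\beta D+[x-D]_+\big]-\kappa x,\qquad \beta:=\frac{b+\gamma c_1}{b+h},\qquad \kappa:=\frac{b-c_0+\gamma c_1}{b+h}. \tag{2.1}$$

As in [2], we exclude degenerate cases by assuming $\kappa\in(0,1)$. Then $\beta\ge\kappa>0$, and $\beta<1$ if and only if $h>\gamma c_1$.

The function $f_D$ is convex. Its slope is $-\kappa$ below the range of $D$ and $1-\kappa$ above it. Hence its set of minimizers $S(D)$ is a nonempty compact subinterval of $[\operatorname{ess\,inf}D,\operatorname{ess\,sup}D]$. For $a\in\mathbb R$ and $R>0$,

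$$f_{a+RD}(a+Rx)=Rf_D(x)+(\beta-\kappa)a,\qquad S(a+RD)=a+R\,S(D). \tag{2.2}$$

In this section we may therefore allow negative demands, since any example can be shifted.

Write $D\le_{st}D'$ if $P(D>x)\le P(D'>x)$ for all $x$. We consider a strong and a weak form of monotonicity.

(M) If $D\le_{st}D'$, then $\min S(D)\le\min S(D')$ and $\max S(D)\le\max S(D')$.

(W) If $D\le D'$ almost surely, then $\min S(D)\le\max S(D')$.

When (W) fails, some scenario by scenario increase of demand moves every optimal order strictly below all the previous optimal orders.

We use the following standard facts, which do not need A5. Let $\mathcal A$ be the weak\* compact set of linear functionals on $L_\infty$ that are dominated by $\rho$. By A6, its elements are probability measures absolutely continuous with respect to $P$, and hence atomless. The set $\partial\rho(Z):=\{Q\in\mathcal A:\mathbb E_QZ=\rho[Z]\}$ is nonempty.

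F1. The right derivative of $t\mapsto\rho[Z+tY]$ at $0$ is $\max_{Q\in\partial\rho(Z)}\mathbb E_QY$.

F2. If $\|Z_n-Z\|\to0$ and $Q_n\in\partial\rho(Z_n)$, then every weak\* cluster point of $(Q_n)$ lies in $\partial\rho(Z)$.

F3. (Lyapunov's theorem; see [7].) For $Q,Q'\in\mathcal A$ and measurable $\varphi:\Omega\to[0,1]$, there is an event $A\subset\{\varphi>0\}$ with $Q(A)=\mathbb E_Q\varphi$ and $Q'(A)=\mathbb E_{Q'}\varphi$.

### 2.2 Monotonicity with respect to demand

**Theorem 1** *Let $\rho$ satisfy A1–A6, and fix costs with $\kappa\in(0,1)$ and $h>\gamma c_1$. Then (M), (W) and the statement that $\rho$ is spectral are all equivalent.*

We first express a failure of (W) in terms of $\rho$ alone. Call $(Z_0,Z_1,A)$ a *$\kappa$-reversal* if $Z_1\le Z_0$ on $A$, $Z_1\ge Z_0$ on $A^c$, and for some $\varepsilon>0$,

$$\rho[Z_0+\varepsilon1_A]<\rho[Z_0]+\kappa\varepsilon,\qquad \rho[Z_1-\varepsilon1_A]<\rho[Z_1]-\kappa\varepsilon. \tag{2.3}$$

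By convexity, (2.3) then holds for all smaller $\varepsilon>0$. By translation equivariance, $(Z_0,Z_1,A)$ is a $\kappa$-reversal if and only if $(Z_1,Z_0,A^c)$ is a $(1-\kappa)$-reversal. The next four lemmas use A1–A4 and A6 only.

**Lemma 1** *Let $X_1,X_2,\ldots\in L_\infty$ and let $B$ be an event. There is a $Y\in L_\infty$ of arbitrarily small norm, vanishing outside $B$, such that for each $n$ all elements of $\partial\rho(X_n+Y)$ agree on the subsets of $B$.*

**Proof.** Take a countable algebra generating the events in $B$, and let $\mathcal Y$ be the closed linear span of its indicators. This is a separable Banach space. By Mazur's theorem [14, Theorem 1.20], each continuous convex function $Y\mapsto\rho[X_n+Y]$ is Gâteaux differentiable on a dense $G_\delta$ subset of $\mathcal Y$. By Baire's theorem these subsets have a dense intersection. At a point $Y$ of the intersection, all elements of $\partial\rho(X_n+Y)$ agree on the algebra, and hence on all events in $B$. ■

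**Lemma 2** *Suppose that $\rho$ has no $\kappa$-reversal. Let $\partial\rho(X)=\{Q_X\}$, $Q\in\partial\rho(W)$ and $A\subset\{W=X\}$.*

(i) *If $W\ge X$, then $Q_X(A)<\kappa<Q(A)$ is impossible.*

(ii) *If $W\le X$, then $Q(A)<\kappa<Q_X(A)$ is impossible.*

**Proof.** Suppose the inequalities in (i) hold. By F1, the function $t\mapsto\rho[X+t1_A]-\kappa t$ is strictly decreasing on $[0,2\varepsilon]$ for some $\varepsilon>0$. Also

$$\rho[W+\varepsilon1_A]\ge\rho[W]+\varepsilon Q(A)>\rho[W]+\kappa\varepsilon.$$

Thus $(X+\varepsilon1_A,\,W+\varepsilon1_A,\,A)$ is a $\kappa$-reversal. In case (ii) the same argument gives the reversal $(W-\varepsilon1_A,\,X-\varepsilon1_A,\,A)$. ■

The following lemma is the main step. It converts the absence of reversals at one level $\kappa$ into exact additivity.

**Lemma 3** *Suppose that $\rho$ has no $\kappa$-reversal. Let $U,L\ge0$ satisfy $UL=0$. If $\rho[U]>\kappa\|U\|$ or $-\rho[-L]>\kappa\|L\|$, then*

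$$\rho[U-L]=\rho[U]+\rho[-L].$$

**Proof.** The inequality "$\le$" is subadditivity. For the converse, suppose first that $\rho[U]>\kappa\|U\|$, and fix $N>0$. By Lemma 1 there are $X_n\to U-NL$ in norm with $\partial\rho(X_n)=\{Q_n\}$. Put $U_n:=[X_n]_+$. Then $U_n\to U$, so $\rho[U_n]>\kappa\|U_n\|$ for large $n$.

We claim that $Q_n\in\partial\rho(U_n)$ for such $n$. If not, take $Q\in\partial\rho(U_n)$ and a number $\theta$ slightly larger than $\kappa/\rho[U_n]$. Then

$$0\le\theta U_n\le1,\qquad \mathbb E_{Q_n}[\theta U_n]<\kappa<\mathbb E_Q[\theta U_n].$$

By F3 there is an event $A\subset\{U_n>0\}$ with $Q_n(A)<\kappa<Q(A)$. Since $U_n\ge X_n$, with equality on $A$, this contradicts Lemma 2(i). The claim follows.

By F2 there is a $Q^N\in\partial\rho(U-NL)\cap\partial\rho(U)$. Consequently

$$\rho[U-L]\ge\mathbb E_{Q^N}[U-L]=\rho[U]+\frac{\rho[U-NL]-\rho[U]}{N}.$$

As $N\to\infty$ the last fraction tends to $\rho[-L]$, which proves the first case.

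Now suppose that $-\rho[-L]>\kappa\|L\|$. Take $X_n\to NU-L$ with $\partial\rho(X_n)=\{Q_n\}$, and put $L_n:=[-X_n]_+$. Let $n$ be large and $Q\in\partial\rho(-L_n)$, so that $\mathbb E_QL_n>\kappa\|L_n\|$. If $Q_n\notin\partial\rho(-L_n)$, then $\mathbb E_{Q_n}L_n>\mathbb E_QL_n$. Apply F3 to $\theta L_n$, with $\theta$ slightly smaller than $\kappa/\mathbb E_QL_n$. This gives an event $A\subset\{L_n>0\}$ with $Q(A)<\kappa<Q_n(A)$, contrary to Lemma 2(ii). Hence, by F2, $\partial\rho(NU-L)$ meets $\partial\rho(-L)$, and

$$\rho[U-L]\ge\rho[-L]+\frac{\rho[NU-L]-\rho[-L]}{N}\longrightarrow\rho[-L]+\rho[U].\qquad ■$$

**Lemma 4** *If $\rho$ has no $\kappa$-reversal for some $\kappa\in(0,1)$, then*

$$\rho[Z]=\int_0^\infty\rho[1_{\{Z>t\}}]\,dt\qquad\text{for all } Z\ge0. \tag{2.4}$$

**Proof.** *The case $\kappa\ne1/2$.* By the symmetry noted after (2.3), we may assume $\kappa<1/2$. Fix events $E_1\supset\cdots\supset E_n$ with $P(E_1)<1$ and $P(E_n)>0$. For $a\in\mathbb R^n_+$ put

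$$Z_a:=\sum_k a_k1_{E_k},\qquad \Delta(a):=\sum_k a_k\rho[1_{E_k}]-\rho[Z_a].$$

By translation and uniform approximation, it suffices to show that $\Delta\equiv0$.

Given $a^0$, choose $a$ to minimize $s:=\sum_ka_k$ over the compact set $\{a:0\le a\le a^0,\ \Delta(a)=\Delta(a^0)\}$. Suppose that $s>0$. The essential infimum and supremum of $Z_a$ are $0$ and $s$. Since $\kappa<1/2$, we have $\rho[Z_a]>\kappa s$ or $s-\rho[Z_a]>\kappa s$. Let $e_k$ denote the $k$-th unit vector.

In the first case let $i$ be the smallest index with $a_i>0$. For small $\varepsilon>0$, Lemma 3 applies to

$$U=Z_{a-\varepsilon e_i},\qquad L=\varepsilon1_{E_i^c}.$$

In the second case let $i$ be the largest index with $a_i>0$. For small $\varepsilon>0$, Lemma 3 applies to

$$U=\varepsilon1_{E_i},\qquad L=s-\varepsilon-Z_{a-\varepsilon e_i}.$$

In both cases $U-L$ differs from $Z_a$ by a constant, and we obtain $\rho[Z_a]=\rho[Z_{a-\varepsilon e_i}]+\varepsilon\rho[1_{E_i}]$. Thus $\Delta(a-\varepsilon e_i)=\Delta(a)$, contrary to the minimality of $s$. Therefore $a=0$ and $\Delta(a^0)=0$.

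*The case $\kappa=1/2$.* We shift the critical ratio by placing a very large cost on a rare event. Choose an event $C$ with $0<m:=\rho[1_C]<1/4$. By A6, $m$ can be taken arbitrarily small. For $Y$ vanishing on $C$ define

$$\sigma[Y]:=\frac1{1-m}\lim_{M\to\infty}\big(\rho[Y+M1_C]-Mm\big).$$

The expression in parentheses is nonincreasing in $M$ and at least $-\|Y\|$, so the limit exists. The functional $\sigma$ is convex, monotone and positively homogeneous. The identity

$$\rho[Y+t1_{C^c}+M1_C]=t+\rho[Y+(M-t)1_C]$$

gives $\sigma[Y+t1_{C^c}]=\sigma[Y]+t$. Moreover $\sigma[1_E]\le\rho[1_E]/(1-m)$. Hence $\sigma$ satisfies A1–A4 and A6 on the sample space $C^c$.

Put $\kappa':=1/(2(1-m))\in(1/2,1)$. If $(Y_0,Y_1,A)$ were a $\kappa'$-reversal of $\sigma$, then $(Y_0+M1_C,\,Y_1+M1_C,\,A)$ would be a $\frac12$-reversal of $\rho$ for large $M$. By the first case, $\sigma$ therefore satisfies (2.4).

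Let $0\le Z\le1$ and $Y:=Z1_{C^c}$. For $M>4$ put $U:=(M-4)1_C$ and $L:=4-Y-4\cdot1_C$. Then $UL=0$ and

$$-\rho[-L]\ge3-4m>2\ge\|L\|/2.$$

Lemma 3 gives $\rho[Y+M1_C]=\rho[Y+4\cdot1_C]+(M-4)m$. Since $Z\le Y+4\cdot1_C\le Z+4\cdot1_C$, it follows that

$$\rho[Z]-4m\le(1-m)\,\sigma[Z1_{C^c}]\le\rho[Z].$$

Apply these bounds to $Z$ and to each $1_{\{Z>t\}}$, $0<t<1$, and use (2.4) for $\sigma$. The two sides of (2.4) for $\rho$ then differ by at most $4m$. Letting $m\to0$ and rescaling $Z$ completes the proof. ■

Under A5, formula (2.4) means that $\rho$ is spectral (cf. [12]). Indeed, put

$$g(v):=\rho[1_E]\quad\text{for } P(E)=v. \tag{2.5}$$

Applying (2.4) and subadditivity to $1_A+1_B$ gives $g(P(A\cap B))+g(P(A\cup B))\le g(P(A))+g(P(B))$. Hence the nondecreasing function $g$ is midpoint concave, and so concave. Since $g(0+)=0$ and $g(1)=1$, it is a mixture of the functions $\min\{v/(1-\alpha),1\}$, $\alpha\in[0,1)$. This yields (1.1).

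**Proof of Theorem 1.** Clearly (M) implies (W).

*(W) implies that $\rho$ is spectral.* For $Z\ge1$ and an event $A$ define the demand

$$D(Z,A):=-\frac{Z}{1-\beta}1_A+\frac Z\beta1_{A^c}. \tag{2.6}$$

Since $\beta\in(0,1)$, for $D=D(Z,A)$ and $|x|\le1$ we have

$$\beta D+[x-D]_+=Z+x1_A,\qquad f_D(x)=\rho[Z+x1_A]-\kappa x. \tag{2.7}$$

If $\rho$ is not spectral, Lemma 4 provides a $\kappa$-reversal $(Z_0,Z_1,A)$. After adding a common constant we may assume $Z_0,Z_1\ge1$. Then $D(Z_0,A)\le D(Z_1,A)$, whereas (2.3), (2.7) and convexity give

$$\max S(D(Z_1,A))<0<\min S(D(Z_0,A)). \tag{2.8}$$

Thus (W) fails.

*A spectral $\rho$ satisfies (M).* We prove this for every $\beta>0$. Let $F$ be the cdf of $D$, with lower quantile function $F^{-1}$. Let $\bar F_D$ be the right derivative of $x\mapsto\rho[\beta D+[x-D]_+]$; this is the risk adjusted cdf of [2, Theorem 1]. The endpoints of $S(D)$ are $\inf\{x:\bar F_D(x)\ge\kappa\}$ and $\sup\{x:\bar F_D(x)\le\kappa\}$. It therefore suffices to show that $D\le_{st}D'$ implies $\bar F_{D'}\le\bar F_D$. By dominated convergence $\bar F_D$ is linear in $\mu$, so we may take $\rho=CVaR_\alpha$. Put $u:=1-\alpha$.

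If $\beta\ge1$, the cost $\beta d+[x-d]_+$ is nondecreasing in $d$. Then $\bar F_D=[F-\alpha]_+/u$, and the claim follows.

If $\beta<1$, write the cost as $\beta x+G$, where $G:=\max\{(1-\beta)(x-D),\,\beta(D-x)\}\ge0$. In the formula (1.1) for $CVaR_\alpha[G]$, substitute $l=x-t/(1-\beta)$ and $r=x+t/\beta$. We have

$$[G-t]_+\le(1-\beta)[l-D]_++\beta[D-r]_+,$$

with equality for $t\ge0$, and the minimum in (1.1) is attained at some $t\ge0$. Hence, for $\tau\in(0,1)$, the quantity $CVaR_\alpha[\beta x+G]-\tau x$ is the minimum of

$$(1-\beta)\big\{u^{-1}\mathbb E[l-D]_+-\tau l\big\}+\beta\big\{u^{-1}\mathbb E[D-r]_++(1-\tau)r\big\}$$

over $(1-\beta)l+\beta r=x$. Minimizing in $l$ and $r$ separately, we recover the formula of [9]:

$$\bar F_D^{-1}(\tau)=(1-\beta)F^{-1}(u\tau)+\beta F^{-1}(\alpha+u\tau).$$

For every $\tau$ this is monotone in $D$, as required. ■

**Corollary 1.1** *For each mean-semideviation measure (1.2), and each set of costs with $\kappa\in(0,1)$ and $h>\gamma c_1$, property (W) fails.*

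**Proof.** Take $E\subset E'$ with probabilities $1/3$ and $2/3$. The semideviation of $1_E+1_{E'}$ is $3^{-1/p}$. The semideviations of $1_E$ and $1_{E'}$ add up to $3^{-1/p}(2+2^{1/p})/3$, which is larger. So (2.4) fails, and the measure is not spectral. ■

Axiom A6 cannot be dropped from Theorem 1. Let $\rho=(1-\varepsilon)\operatorname{ess\,sup}+\varepsilon\rho'$, where $\rho'$ is any coherent risk measure and $0<\varepsilon<\min\{\kappa,1-\kappa\}$. The slope of $f_D$ is at most $\varepsilon-\kappa$ to the left of $(1-\beta)\operatorname{ess\,inf}D+\beta\operatorname{ess\,sup}D$, and at least $1-\varepsilon-\kappa$ to its right. This point is therefore the unique optimal order. Hence (M) holds even if $\rho'$, and with it $\rho$, violates (2.4).

### 2.3 Large salvage values

When $\gamma c_1\ge h$ the cost is monotone in demand, and the answer is different. Note that $\kappa$ can be varied over $(0,1)$ through $c_0$, with $\beta$ held fixed.

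**Theorem 2** *Let $\rho$ satisfy A1–A6, and fix $\beta\ge1$.*

(i) *For a given $\kappa\in(0,1)$, property (W) holds if and only if there is a $u\in(0,1)$ such that $F^{-1}(u)\in S(D)$ for every demand $D$, where $F$ is the cdf of $D$.*

(ii) *Property (W) holds for all $\kappa\in(0,1)$ if and only if $\rho$ is spectral.*

**Proof.** Consider a demand equal to $d'$ with probability $v$ and to $d<d'$ otherwise. On $[d,d']$ the objective has slope $1-\kappa-g(v)$, with $g$ as in (2.5). The unique optimal order is thus $d$ if $g(v)<1-\kappa$, and $d'$ if $g(v)>1-\kappa$.

(i) Sufficiency is clear, so assume (W). The function $g$ is continuous by subadditivity and A6. It is strictly increasing where it is below one. Indeed, if $Q\in\partial\rho(1_E)$ and $Q(E)<1$, we can enlarge $E$ by an arbitrarily small event of positive $Q$-measure. Hence there is a unique $v^*\in(0,1)$ with $g(v^*)=1-\kappa$. Put $q:=F^{-1}(1-v^*)$.

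For $x<q$ we have $P(D\ge x)>v^*$. Compare $D$ with the smaller demand that equals $x$ on $\{D\ge x\}$ and a low constant elsewhere. By (W), $\max S(D)\ge x$, and so $\max S(D)\ge q$.

If $P(D>q)<v^*$, compare $D$ with the larger demand that equals $q$ on $\{D\le q\}$ and a high constant elsewhere. This gives $\min S(D)\le q$, so $q\in S(D)$. If $P(D>q)=v^*$, lower $D$ to $q$ on a subset of $\{D>q\}$ of small positive probability. The new demand has the same quantile $q$, which is optimal for it by the previous case. By A6 the objectives converge pointwise as that probability tends to zero, so again $q\in S(D)$.

(ii) Sufficiency was shown in the proof of Theorem 1. For necessity, let $U\ge0$ take finitely many values, and suppose that $E:=\{U>0\}$ has probability in $(0,1)$. Let $m$ be the least value of $U$ on $E$. For $D=U/\beta$ and $0\le x\le m/\beta$ we have $f_D(x)=\rho[U+x1_{E^c}]-\kappa x$.

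Suppose that some $Q\in\partial\rho(U)$ has $Q(E)<\rho[1_E]$, and choose $\kappa$ with $1-\rho[1_E]<\kappa<Q(E^c)$. Then $S(D)=\{0\}$, whereas the smaller demand $(m/\beta)1_E$ has the unique optimal order $m/\beta$. This contradicts (W).

Hence $Q(E)=\rho[1_E]$ for all $Q\in\partial\rho(U)$. The same applies to $U-s1_E$ for $0\le s<m$, so F1 gives $\rho[U]=m\rho[1_E]+\rho[U-m1_E]$. Induction on the number of values of $U$ yields (2.4). ■

The condition in (i) is strictly weaker than being spectral. For $\kappa=1/3$ and $\beta\ge1$, the order $F^{-1}(2/3)$ is optimal under both $CVaR_{1/2}$ and $\frac12\mathbb E+\frac12CVaR_{3/4}$. It is therefore optimal under their maximum. That maximum is not spectral: on nested indicators with probabilities $1/4$ and $1/2$ it takes the values $5/8$ and $1$, but on their sum it takes the value $3/2$. Thus the cost condition in Theorem 1 cannot be removed.

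### 2.4 Numerical illustration

Let $c_0=c_1=0$, $b=h=1$ and $\rho[Z]=\mathbb EZ+\frac12\mathbb E|Z-\mathbb EZ|$. Consider three equally likely scenarios, with demands $D=(0,4,6)$ and $D'=(0,6,6)$.

Table 1: Risk of ordering $x$

| $x$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $D=(0,4,6)$ | 28/9 | 25/9 | **24/9** | 29/9 |
| $D'=(0,6,6)$ | 34/9 | **27/9** | 28/9 | 29/9 |

The one-sided slopes of the risk are $-1/9$ and $5/9$ at $x=4$ for $D$. They are $-7/9$ and $1/9$ at $x=3$ for $D'$. Both minimizers are therefore unique. Raising the middle demand from 4 to 6 lowers the optimal order from 4 to 3.

## 3 The multi-period problem

### 3.1 The models

Consider the nested model of [2, Section 3] with periods $t=0,\ldots,T$ and the same risk measure in each period. The costs $c,b,h$ are constant, terminal stock is valued at $c$ per unit, and the initial stock is zero. The demands $D_t$ are independent, bounded and nonnegative. We call them *increasing* if $D_0\le_{st}\cdots\le_{st}D_T$. We assume

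$$\tilde b:=b-(1-\gamma)c>0,\qquad \tilde h:=h+(1-\gamma)c>0,$$

which is the condition $\kappa\in(0,1)$ for $c_0=c_1=c$. Define

$$\ell(x,d):=cx-\gamma c(x-d)+b[d-x]_++h[x-d]_+=cd+\tilde h[x-d]_++\tilde b[d-x]_+.$$

Adding $cy$ to the value functions of [2] puts the dynamic programming equations in the form

$$J_t(y)=\min_{x\ge y}\Lambda_t(x),\qquad \Lambda_t(x):=\rho\big[\ell(x,D_t)+\gamma J_{t+1}(x-D_t)\big],\qquad J_{T+1}\equiv0. \tag{3.1}$$

The functions $\Lambda_t$ are convex, and the optimal cost is $J^*:=J_0(0)$. Put $\psi_t(x):=\rho[\ell(x,D_t)]=(b+h)f_{D_t}(x)$ and $v_t:=\min\psi_t\ge0$. Backward induction in (3.1) gives

$$J^*\ge\sum_{t=0}^T\gamma^tv_t. \tag{3.2}$$

A *myopic policy* selects levels $x_t^*\in S(D_t)$ and raises the stock $y_t$ to $\max\{y_t,x_t^*\}$. If the stock after ordering in period $t$ is $x$, its remaining cost is

$$W_t(x)=\rho\big[\ell(x,D_t)+\gamma W_{t+1}(\max\{x-D_t,x^*_{t+1}\})\big],\qquad W_T=\psi_T. \tag{3.3}$$

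Its total cost is $J^m:=W_0(x_0^*)$.

### 3.2 Optimality of myopic policies

**Theorem 3** *Let $\rho$ satisfy A1–A6. Fix $T\ge1$ and costs with $\tilde b,\tilde h>0$.*

(i) *If $\rho$ is spectral, then every myopic policy is optimal for all increasing demands.*

(ii) *If $\rho$ is not spectral and $h>\gamma c$, then there are increasing demands for which no myopic policy is optimal.*

**Proof.** (i) We follow Veinott [17]. By (M), $\max S(D_t)$ is nondecreasing in $t$. Since demands are nonnegative, induction shows that the stock after ordering in period $t$ always lies in $S(D_t)$. Hence $J^m=\sum_t\gamma^tv_t$, which is optimal by (3.2).

(ii) A failure of (W) is not enough by itself. The resulting excess stock could carry no weight under $\rho$, or the first order could remain optimal at a kink of $\psi_0$. We modify a reversal so as to exclude both possibilities. Scale the costs so that $b+h=1$, and first let $T=1$.

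*Step 1: the first demand.* By Lemma 4 there is a $\kappa$-reversal $(Z_0,Z_1,A)$, and we may assume $Z_0,Z_1\ge2$. Put $D':=D(Z_1,A)$, in the notation of (2.6). By (2.8), $\max S(D')=-\delta$ for some $\delta>0$.

Let $M:=\|Z_0\|+2$, and replace $Z_0$ by $M$ on an event $C$ of small positive probability. Then perturb $Z_0$ slightly outside $C$, by applying Lemma 1 to the variables $Z_0+v1_C$ with $v\ge0$ rational. Call the result $Z$. By A6 and (2.3), we can arrange the following.

- $Z=M$ on $C$, and $1\le Z\le M-1$ outside $C$.
- $\rho[Z+\varepsilon1_{A\cup C}]<\rho[Z]+\kappa\varepsilon$ for some $\varepsilon>0$.
- $D(Z,B)\le D'+\delta/2$ for every event $B\supset A\cup C$.
- For each rational $v\ge0$, all elements of $\partial\rho(Z+v1_C)$ agree on the subsets of $C^c$, and hence on the events containing $C$.

Choose $Q_v\in\partial\rho(Z+v1_C)$. We have $Q_v(C)>0$. Otherwise, take $C'\subset C^c$ with $Q_v(C')>0$ and $P(C')\le P(C)$. Interchange the values of $Z+v1_C$ on $C'$ and on a subset of $C$ of the same probability. This preserves the risk by A5, but raises the $Q_v$-expectation above it, which is impossible.

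The second property in the list gives $Q_0(A\cup C)<\kappa$. So there is an event $B_0\supset A\cup C$ with $Q_0(B_0)=\kappa$. For an event $B\supset A\cup C$ to be chosen near $B_0$, put

$$D_0:=m+D(Z,B),\qquad m:=M/(1-\beta).$$

Then $D_0=0$ on $C$, and $D_0\ge1$ outside $C$. By (2.2), (2.7) and F1,

$$\psi_0'(m)=Q_0(B)-\kappa. \tag{3.4}$$

*Step 2: the second demand.* Put

$$D_1:=m+R(D'+\delta-\xi),\qquad 1\le R\le R_0,\quad 0<\xi<\xi_0.$$

Here $R_0>1$ and $\xi_0>0$ are fixed so close to $1$ and $0$ that $R_0\xi_0<1/2$ and $D_1\ge m+D'+\delta/2$. In particular $D_1\ge D_0$. Define

$$K(z):=f_{D'}(-\delta+[z]_+)-f_{D'}(-\delta).$$

This function is convex, zero for $z\le0$, and strictly increasing for $z\ge0$. By (2.2), $J_1(y)$ equals a constant plus $R\,K(\xi+(y-m)/R)$. For $|s|\le1/2$ and $y=m+s-D_0$, this last term vanishes outside $C$. Hence

$$\Lambda_0(m+s)=\text{const}+\rho\big[Z+s1_B+\gamma R\,K(\xi+s/R)1_C\big]-\kappa s.$$

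Call $(\xi,R)$ *admissible* if $K$ is differentiable at $\xi$ and $v:=\gamma RK(\xi)$ is rational. For such a pair, F1 and the Lipschitz continuity of $\rho$ give

$$\Lambda_0'(m)=Q_v(B)-\kappa+\gamma K'(\xi)Q_v(C). \tag{3.5}$$

*Step 3: separating the minimizers.* We claim that (3.5) is nonzero for $B=B_0$ and some admissible pair. Suppose not. Then

$$K'(\xi)=\frac{\kappa-Q_v(B_0)}{\gamma Q_v(C)} \tag{3.6}$$

for every rational $v>0$ and every differentiability point $\xi\in(0,\xi_0)$ with $v/R_0\le\gamma K(\xi)\le v$. Each point of $(0,\xi_0)$ has a neighborhood on which one value of $v$ satisfies these bounds. So $K$ is locally affine, and hence affine, on $(0,\xi_0)$, with a slope $k>0$. Let $v\downarrow0$ in (3.6). By F2, $Q_v(B_0)\to\kappa$ and $Q_v(C)\to Q_0(C)>0$. Thus $k=0$, a contradiction.

Fix a pair as in the claim. Since $Q_0(A\cup C)<Q_0(B_0)<1$, we can change $B_0$ on an event of arbitrarily small probability so that (3.4) takes either sign, while keeping $B\supset A\cup C$. A sufficiently small change preserves the sign of (3.5). We may therefore choose $B$ so that $\psi_0'(m)$ and $\Lambda_0'(m)$ are nonzero and have opposite signs. By convexity, every $x_0^*\in S(D_0)$ then satisfies

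$$J^m\ge\Lambda_0(x_0^*)>\Lambda_0(m)\ge J^*.$$

For $T>1$, let $D_2,\ldots,D_T$ equal a constant $N\ge\max\{\|D_1\|,m+1\}$. Then $J_2$ is constant, and minimal, on $(-\infty,N]$. Hence $J_1$ changes only by a constant on this half-line, and the argument is unaffected. ■

### 3.3 The worst-case cost of myopic policies

We now measure the loss that Theorem 3(ii) allows. No relation between $h$ and $\gamma c$ is needed here. Let $\Gamma:=\sum_{t=0}^T\gamma^t$.

**Theorem 4** *Let $\tilde b,\tilde h>0$.*

(i) *If $\rho$ satisfies A1–A5 and the demands are increasing, then every myopic policy satisfies*

$$J^m\le\Big(2-\frac1\Gamma\Big)J^*. \tag{3.7}$$

(ii) *Fix $T\ge1$, $c$, $h$ and $\gamma$, and let $\rho=\rho_{\lambda,p}$ with $\lambda\in(0,1]$ and $p>1$. For every $\eta>0$ there are a backorder penalty $b$ and increasing demands, each with at most three values, such that every myopic policy satisfies*

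$$\frac{J^m}{J^*}\ge\frac{2\Gamma-1}{1+2^{1/p}(\Gamma-1)}-\eta. \tag{3.8}$$

*In particular, letting $p\to\infty$ shows that the constant in (3.7) is best possible for every horizon and discount factor.*

The upper bound rests on the following estimate. It limits the holding cost that a fall in the myopic level can cause. Put $H_s(x):=\tilde h\,\rho\big[[x-D_s]_+\big]$.

**Lemma 5** *If $D_s\le_{st}D_t$ and $x_s^*\ge x_t^*$, then $H_s(x_s^*-x_t^*)\le\min\{v_s,v_t\}$.*

**Proof.** The function $H_s$ is convex and nonnegative, with $H_s(0)=0$. It is therefore superadditive on $[0,\infty)$. Since $x_t^*\ge0$, we obtain

$$\begin{aligned}
H_s(x_s^*-x_t^*)+H_s(x_t^*)&\le H_s(x_s^*)\le v_s\le\psi_s(x_t^*)\\
&\le H_s(x_t^*)+\rho\big[cD_s+\tilde b[D_s-x_t^*]_+\big]\le H_s(x_t^*)+v_t.
\end{aligned}$$

The last step uses $D_s\le_{st}D_t$, A5 and monotonicity. Both bounds follow. ■

**Proof of Theorem 4.** (i) Put $\bar x_t:=\max_{s\le t}x_s^*$ and $w_t:=H_{t-1}(\bar x_{t-1}-x_t^*)$ for $t\ge1$. We claim that, for $x_t^*\le x\le\bar x_t$,

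$$W_t(x)\le\tilde h(x-x_t^*)+v_t+\sum_{s>t}\gamma^{s-t}(v_s+w_s). \tag{3.9}$$

For such $x$ we have $\psi_t(x)\le v_t+\tilde h(x-x_t^*)$, which proves the claim for $t=T$. For $t<T$, the next stock level $\max\{x-D_t,x_{t+1}^*\}$ lies in $[x_{t+1}^*,\bar x_{t+1}]$. It exceeds $x^*_{t+1}$ by at most $[\bar x_t-x_{t+1}^*-D_t]_+$. Substituting (3.9) for $t+1$ into (3.3) and using subadditivity proves (3.9) for $t$.

Put $\bar v_t:=\max_{s\le t}v_s$ and $\bar v_{-1}:=0$. If $\bar x_{t-1}\le x_t^*$, then $w_t=0$. Otherwise $\bar x_{t-1}=x_s^*$ for some $s<t$. Since $D_s\le_{st}D_{t-1}$, we have $H_{t-1}\le H_s$, and Lemma 5 applies. In both cases

$$w_t\le\min\{\bar v_{t-1},v_t\}=v_t-(\bar v_t-\bar v_{t-1}).$$

The right side is zero for $t=0$. Hence (3.9) gives

$$J^m\le2\sum_{t=0}^T\gamma^tv_t-\sum_{t=0}^T\gamma^t(\bar v_t-\bar v_{t-1}).$$

Moreover,

$$\sum_t\gamma^tv_t\le\sum_t\gamma^t\bar v_t=\sum_s(\bar v_s-\bar v_{s-1})\sum_{t\ge s}\gamma^t\le\Gamma\sum_s\gamma^s(\bar v_s-\bar v_{s-1}).$$

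Together with (3.2), these two inequalities prove (3.7).

(ii) Scale the costs so that $\tilde h=1$, and fix $1<\theta<2^{1-1/p}$. For small $\varepsilon>0$ choose $b$ so that $\tilde b=\theta/(\lambda\varepsilon^{1/p})$. Let $D_0$ equal $1$ with probability $\varepsilon$, and $0$ otherwise. For $t\ge1$ let

$$D_t=\begin{cases}0&\text{with probability }1-\varepsilon,\\ 1&\text{with probability }\varepsilon-\varepsilon^2,\\ \varepsilon^{-1/p}&\text{with probability }\varepsilon^2.\end{cases}$$

These demands are increasing. For $x\in[0,1]$,

$$\ell(x,D_t)=x+\tilde b(D_t-x)1_{\{D_t>0\}}+(cD_t-x)1_{\{D_t>0\}}.$$

The last term tends to zero in $L_p$ as $\varepsilon\to0$, and $\rho$ is Lipschitz continuous on $L_p$. The middle term is nonnegative and has mean $O(\varepsilon^{1-1/p})$. Its risk is therefore $\lambda$ times its $L_p$ norm, up to a vanishing error. Uniformly on $[0,1]$ we obtain

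$$\psi_0(x)\to x+\theta(1-x),\qquad \psi_t(x)\to x+\theta\big(1+(1-x)^p\big)^{1/p}\quad(t\ge1).$$

The first limit is strictly decreasing. The second has derivative at least $1-\theta2^{1/p-1}>0$. Since $S(D_0)\subset[0,1]$, $S(D_t)\subset[0,\infty)$ and each $\psi_t$ is convex, it follows that $x_0^*\to1$ and $x_t^*\to0$ for $t\ge1$, whichever minimizers are chosen.

Ordering up to level zero in every period is feasible. Hence

$$J^*\le\sum_t\gamma^t\psi_t(0)\longrightarrow\theta\big(1+2^{1/p}(\Gamma-1)\big).$$

Under the myopic policy, the stock stays at $x_0^*$ for as long as demand is zero. Since $W_{t+1}\ge0$, formula (3.3) and subadditivity give, for small $\varepsilon$,

$$W_t(x_0^*)\ge\rho\big[\ell(x_0^*,D_t)+\gamma W_{t+1}(x_0^*)1_{\{D_t=0\}}\big]\ge\psi_t(x_0^*)+\gamma\big(1-\rho[1_{\{D_t>0\}}]\big)W_{t+1}(x_0^*).$$

Here $\rho[1_{\{D_t>0\}}]\le\varepsilon+\varepsilon^{1/p}\to0$. Therefore

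$$\liminf_{\varepsilon\to0}J^m\ge1+(\Gamma-1)(1+\theta).$$

Taking $\theta$ close to $1$ and then $\varepsilon$ small proves (3.8). ■

In this example the demands are identically distributed from period 1 onward. A single upward change of distribution thus separates the exact optimality in [2, Theorem 4] from a cost ratio arbitrarily close to (3.7). For the usual semideviation, $p=2$, the fraction in (3.8) tends to $\sqrt2$ as $\Gamma\to\infty$. The example requires a large backorder penalty, and we do not determine the worst-case ratio for a fixed penalty or a fixed risk measure.
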